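\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\wh}{\widehat}
\newcommand{\dr}{\stackrel{\mathcal{D}}{\longrightarrow}}
\allowdisplaybreaks

\begin{document}

\title{Sharp sampling thresholds for adaptive model checking in the functional linear model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The functional linear model (FLM) has to be checked on curves that are recorded at finitely many points. For $n$ curves of smoothness $r$ with $M$ points each, the hybrid test of Shi, Liu, Sun, Li and Kong has a chi-squared null limit if $M\gg n^{1/(2r)}$, and its detection rate is polynomially slower than $n^{-1/2}$. We find the best possible detection rate for every $M\to\infty$, under common and independent designs, with or without measurement error. The rate is $n^{-1/2}+b+(\tau/\sqrt n)^{\nu}$. Here $b$ and $\tau$ are the bias and the standard error of a quadrature on one curve, and $\nu\in[1/2,1]$ measures how easily the departure is separated from linear functionals. First, a new hybrid test attains this rate, up to an arbitrarily slowly diverging factor, without knowing $\nu$. It keeps its level with chi-squared critical values however slowly $M$ grows. Second, no test has a better rate. Third, it follows that the best design gives root-$n$ power in all directions exactly when $M\gtrsim n^{1/(2r+1)}$ for exact measurements, and exactly when $M\gtrsim n$ for noisy ones. Under the linearity condition assumed by Shi et al., the independent design needs no growth rate for $M$.
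\end{abstract}

\section{Introduction}

The FLM is the basic regression model for a scalar response $Y$ and a random curve $X$ on $[0,1]$. With $\la X,\beta\ra=\int_0^1X(t)\beta(t)dt$, we embed it in the family
\begin{equation}\label{model}
Y=\alpha+\la X,\beta\ra+\delta_n\ell(X)+\eta,\qquad E(\eta\mid X)=0,
\end{equation}
where $\beta$ lies in the Sobolev space $H^1=H^1[0,1]$, $E\ell(X)^2<\infty$ and $0\le\delta_n\le1$. The law of $(X,\eta)$ and the quantities $\alpha,\beta,\ell$ are unknown and do not change with $n$.

For completely observed curves, checks of the FLM have been built from projected empirical processes \cite{GGF,CGFG} and from quadratic terms \cite{HR}; see also \cite{LYZ}. Escanciano \cite{Esc} obtains root-$n$ kernel tests in the presence of infinite-dimensional nuisance parameters, for exactly observed vector covariates and under product-rate conditions. The effect of sparse sampling on linearity tests was studied by simulation in \cite{Tek}. Sharp sampling thresholds are known for estimating the mean \cite{CY} and for prediction in the FLM \cite{YY}.

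The closest work is that of Shi et al.\ \cite{Shi}, who carry the hybrid test of \cite{LZZ} over to curves observed without error on a common grid of $M$ points. Their Theorems 3.6 and 3.7 assume $Mn^{-1/(2r)}\to\infty$, where $r$ is the Sobolev order used for the curves. They also assume the linearity and constant variance conditions of sufficient dimension reduction, and spectral conditions. They give a $\chi^2_1$ null limit and a critical rate $\delta_n=n^{-k/(2k+1)}$, for a finite smoothness index $k$, below which the test has no power. They do not show that this rate or the condition on $M$ is necessary.

Let $\LL$ be the closure, in mean square, of the variables $a+\la X,g\ra$ with $a\in\mathbb R$ and $g\in H^1$. Let $\Pi$ be the orthogonal projection onto $\LL$. We test
\[
H_0:\ \delta_n=0\qquad\text{against}\qquad H_1:\ \delta_n>0,\ \ \ell\notin\LL .
\]
When the best linear predictor has a Sobolev slope, as in \cite{Shi}, $H_1$ simply says that the regression is not linear. For $n$ independent subjects we observe $Y_i$ and
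\[
(t_{ij},W_{ij}),\qquad W_{ij}=X_i(t_{ij})+\sigma e_{ij},\qquad j=1,\dots,M .
\]
Here $\sigma\in\{0,1\}$ indicates measurement error, and the $e_{ij}$ are i.i.d., centered and of finite variance. The times, the errors and the pairs $(X_i,\eta_i)$ are mutually independent. Throughout, $M=M_n\to\infty$ at an arbitrary speed. As in \cite{CY}, we distinguish two designs, and we attach numbers $b$ and $\tau$ to each:
\[
\begin{array}{llll}
\text{common:}& t_{ij}=(j-1)/(M-1), & b=M^{-s}, & \tau^2=\sigma/M;\\[2pt]
\text{independent:}& t_{ij}\text{ i.i.d.\ uniform}, & b=0, & \tau^2=(\sigma+M^{-2r})/M .
\end{array}
\]
The smoothness orders $r\le s$ are specified in Section \ref{sec:method}. There we also define when a departure $\ell$ has \emph{order} $\nu\in[1/2,1]$. Every departure has order $1/2$, and the linearity condition gives order $1$. Put
\begin{equation}\label{rate}
d_n(\nu)=b+(\tau/\sqrt n)^{\nu},\qquad \rho_n(\nu)=n^{-1/2}+d_n(\nu).
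\end{equation}

The paper makes four contributions.
\begin{enumerate}
\item We construct a hybrid test for which $\chi_1^2$ critical values are valid whenever $M\to\infty$. It detects all departures of order $\nu$ at the rate $\rho_n(\nu)$, up to an arbitrarily slowly diverging factor, simultaneously for all $\nu$.
\item In the setting of \cite{Shi}, this replaces $n^{-k/(2k+1)}$ by $n^{-1/2}$ and retains the exact $\chi^2_1$ limit. The dimension reduction and spectral conditions are not needed.
\item We prove that $\rho_n(\nu)$ is the best possible rate. No design with $M$ points per curve, even a sequential one, has a better rate than the independent design.
\item We obtain necessary and sufficient conditions on $M$ for root-$n$ power (Table \ref{tab}).
\end{enumerate}

Section \ref{sec:method} constructs the test and Section \ref{sec:asym} states the results. Section \ref{sec:disc} discusses their scope. All proofs are in the Appendix.

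\section{Methodology}\label{sec:method}

We use the hybrid form of \cite{LZZ,Shi}, with new components:
\begin{equation}\label{T}
T_n=V_0^2\,I(\hat q=0)+V_1\,I(\hat q=1),\qquad \hat q=I(V_1>c_n).
\end{equation}
The statistic $V_0$ is one standardized residual moment, while $V_1$ scans all polynomial moments. Switching on a screening statistic in this way is also related to power enhancement \cite{FLY}. The threshold is any sequence with
\[
1\le c_n\to\infty,\qquad c_n=O\{\log\min(n,M)\}.
\]

Give $H^1$ the squared norm $\int g^2+\int (g')^2$. Let $K$ be its reproducing kernel, which is bounded, and write $Kx=\int K(\cdot,t)x(t)dt$. Define
\[
\HH=\mathbb R\oplus H^1,\qquad S=1\oplus KX,\qquad \theta=\alpha\oplus\beta,\qquad \Sigma=E(S\otimes S).
\]
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $\HH$ and of the spaces built from it. Thus $(S,\theta)=\alpha+\la X,\beta\ra$. The tensor $x\otimes y$ acts by $h\mapsto(y,h)x$, and all operator norms are Hilbert--Schmidt norms. The sample mean over subjects is $\Pn$, and $\|g\|_n^2=\Pn\|g\|^2$, $\|g\|_2^2=E\|g\|^2$. Constants $C$ do not depend on $n$.

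\medskip
\textbf{A1:} $X$ has continuous paths, and $E\exp(c\|X\|_{(r)})<\infty$ for some $c>0$ and an integer $r\ge0$. Here $\|\cdot\|_{(r)}$ is the $H^r$ norm if $r\ge1$ and the supremum norm if $r=0$.

\textbf{A2:} $E(S,h)^4\le C\{E(S,h)^2\}^2$ for all $h\in\HH$.

\textbf{A3:} $0<E(\eta^2\mid X)\le C$ almost surely.

\textbf{A4:} (Common design only.) For an integer $s\ge\max(r,1)$, we have $E\la X,g^{(s)}\ra^2\le C\int g^2$ for all smooth $g$ with compact support in $(0,1)$.
\medskip

A2 is the kurtosis condition also used in \cite{Shi,YY}. If $r\ge1$, then A1 implies A4 with $s=r$. Suppose that $X$ is centered and that the $(r,r)$ derivative of its covariance is continuous, with bounded derivatives up to order two off the diagonal. This is part of the Sacks--Ylvisaker conditions of order $r$ \cite{RWW}. Integration by parts then gives A4 with $s=r+1$. For example, Brownian motion has $r=0$ and $s=1$.

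\subsection{Two-stage slope function estimation}

The first stage turns each curve into several conditionally independent estimates of $S$. We drop the subject index. Block $k\ge1$ consists of the $m_k$ indices $j\le M$ that are odd multiples of $2^{k-1}$. Set $Z^{(k)}=0$ if $m_k<2$, or if the design is common and $m_k<s$. Otherwise compute $Z^{(k)}$ from block $k$ as follows.

\emph{Common design.} Let $\wh X(t)$ be the value at $t$ of the polynomial of degree $s-1$ that interpolates the measurements at the $s$ points of the block nearest to $t$. Put $Z^{(k)}=1\oplus K\wh X$.

\emph{Independent design.} Use the first $m'=\lfloor m_k/2\rfloor$ points of the block as pilot points, and let $J$ index the others. If $r=0$, put $\wh X=0$. If $r\ge1$, call a dyadic interval \emph{full} if each of its $2r$ equal subintervals contains a pilot point. Given $t$, take the shortest full interval containing $t$. Interpolate the measurements at the leftmost pilot points of its $r$ odd-numbered subintervals by a polynomial of degree $r-1$, and let $\wh X(t)$ be its value at $t$. If there is no such interval, put $\wh X(t)=0$. Then set
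\[
Z^{(k)}=1\oplus\Big[K\wh X+\frac1{|J|}\sum_{j\in J}\{W_j-\wh X(t_j)\}K(\cdot,t_j)\Big].
\]
This is the classical control variate quadrature, whose rate goes back to Bakhvalov; see \cite{OGC}.

In the second stage, let $Z=(Z^{(1)}+Z^{(2)})/2$, and let $\wh\Sigma$ be the positive part of the operator $\Pn(Z^{(1)}\otimes Z^{(2)}+Z^{(2)}\otimes Z^{(1)})/2$. Define
\begin{equation}\label{ridge}
\hat\theta=(\wh\Sigma+\lambda)^{-1}\Pn YZ,\qquad \hat\epsilon=Y-(Z,\hat\theta),\qquad
\lambda=\frac{\tau}{\sqrt n}+c_nb^2+n^{-7/6}.
\end{equation}
Using products of distinct measurements inside a ridge estimator is the idea of the pooling-ridge estimator of \cite{YY}. Our penalty is chosen to control the bias of residual moments, and not the prediction error. Small penalties serve a similar purpose in \cite{HW}.

\subsection{Indicative statistic}

The indicative operator of \cite{Shi} contains the residual moments of degrees one and two. We use all degrees, in the tradition of \cite{Bie}. In the space $\mathbb F=\bigoplus_{p\ge1}\HH^{\otimes p}$, let
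\[
\phi=\Big(\frac{S^{\otimes p}}{p!^2}\Big)_{p\ge1},\qquad
\Phi=\Big(\frac{Z^{(3)}\otimes\cdots\otimes Z^{(p+2)}}{p!^2}\Big)_{p\ge1},\qquad
\wh H=\Pn\hat\epsilon\,\Phi .
\]
The bias of $\wh H$ in a direction $u\in\mathbb F$ will be measured by $\Delta(u)$, where
\[
\Delta(u)^2=\lambda^2\|\wh\Gamma^*u\|^2+(\lambda+b)^2\|u\|^2,\qquad
\wh\Gamma=(\Pn\Phi\otimes Z)(\wh\Sigma+\lambda)^{-1}.
\]
The indicative statistic is
\[
V_1=\sup_{u\ne0}\frac{(\wh H,u)^2}{\|u\|^2/n+\Delta(u)^2}.
\]
Since $\wh\Gamma$ has finite rank, $V_1$ is a quadratic form in $\wh H$ that can be computed from Gram matrices.

We call $f_u=(\phi,u)$ a \emph{polynomial} if $u$ has finitely many nonzero components. Because $S$ has a constant coordinate, this includes every ordinary polynomial in $\la X,g_1\ra,\dots,\la X,g_q\ra$ with $g_j\in H^1$. For $\nu\in[1/2,1]$, a polynomial $f$ is \emph{$\nu$-regular} if
\[
E(fS)\in\operatorname{Range}(\Sigma^{\nu}).
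\]
A departure $\ell$ has \emph{order $\nu$} if $E\{(f-\Pi f)\ell\}\ne0$ for some $\nu$-regular polynomial $f$. Order $\nu$ implies every smaller order. This is a source condition of the kind used for functionals of inverse problems \cite{BKM}. It places no restriction on $\beta$.

\begin{lemma}\label{lem:order}
Under A1, every polynomial is $1/2$-regular and every $\ell\notin\LL$ has order $1/2$. Moreover, $\ell\notin\LL$ has order $1$ in each of the following cases.
\begin{itemize}
\item[(1)] (Linearity condition.) Up to an additive term $(S,h)$, $\ell$ is a function of $\xi=(\la X,g_j\ra)_{j\le q}$ with $g_j\in H^1$, and $E(\la X,g\ra\mid\xi)$ is affine in $\xi$ for every $g\in H^1$.
\item[(2)] $X$ is Gaussian.
\end{itemize}
\end{lemma}

It remains to define $V_0$. Fix a polynomial weight $f_0=f_{u_0}\notin\LL$, and put $w_0=f_0-\Pi f_0$ and $\varsigma^2=E(w_0^2\eta^2)>0$. Let $\kappa=\min(n,M)^{-1/2}$. For a scalar variable $G$, let
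\[
\check G=G-\big(Z,(\Pn Z\otimes Z+\kappa)^{-1}\Pn GZ\big)
\]
be its ordinary ridge residual. With $F=(\Phi,u_0)$, define
\[
\hat\varsigma^2=\Pn\{\min(\check F^2,c_n)\check Y^2\},\qquad
V_0=\frac{\sqrt n\,(\wh H,u_0)}{\hat\varsigma+c_n\sqrt n\,\Delta(u_0)} .
\]

\begin{remark}
A simple weight is $f_0=\la X,g\ra^2$. It is $1$-regular if the law of $X$ is symmetric about its mean, or if the linearity condition holds for $\xi=\la X,g\ra$. In both cases $\Pi f_0$ is affine in $\la X,g\ra$.
\end{remark}

\section{Asymptotic Properties}\label{sec:asym}

A bar denotes conditional expectation given $X$. Put $w=\phi-\Pi\phi$, where $\Pi$ acts on each coordinate, and $\tilde w=\bar\Phi-\wh\Gamma\bar Z$. The next condition is used only for exact chi-squared limits. Validity and the detection rate do not depend on it.

\medskip
\textbf{A5:} For some $\nu_0\in[1/2,1]$, the weight $f_0$ is $\nu_0$-regular and $c_n^2\sqrt n\,d_n(\nu_0)\to0$.
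\medskip

If $\sigma=0$ and $c_n$ grows slowly enough, A5 holds for every weight when $Mn^{-1/(2s)}\to\infty$ in the common design, and when $Mn^{-1/(2r+1)}\to\infty$ in the independent design. For a $1$-regular weight it always holds in the independent design.

\subsection{Two-stage estimator}

We never need $\hat\theta$ to be consistent. What matters is how the same estimator behaves when $\Phi$ takes the place of the response.

\begin{theorem}\label{thm:ridge}
Under A1--A4,
\begin{itemize}
\item[(1)] $\|\tilde w-w\|_n+\sqrt\lambda\,\|\wh\Gamma\|=o_p(1)$;
\item[(2)] $\Delta(u)=O_p\{\sqrt{c_n}\,d_n(\nu)+n^{-7/12}\}$ if $f_u$ is a $\nu$-regular polynomial.
\end{itemize}
\end{theorem}

\subsection{Indicative statistic}

One expansion covers the null, local and global models.

\begin{theorem}\label{thm:exp}
Under A1--A4 and \eqref{model},
\[
\wh H=\Pn w\eta+\delta_nE(w\ell)+R_1+R_2,
\]
where $\|R_1\|=o_p(n^{-1/2}+\delta_n)$ and $\sup_{u\ne0}|(R_2,u)|/\Delta(u)=O_p(1)$.
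\end{theorem}

The bound $\Delta(u)$ is observable and holds for all $u$ at once. This is why $V_1$ adapts to $\nu$.

\subsection{Test statistics}

The next two theorems are the counterparts of Theorems 3.6 and 3.7 of \cite{Shi}.

\begin{theorem}\label{thm:null}
Assume A1--A4.
\begin{itemize}
\item[(1)] Under $H_0$, $P(\hat q=0)\to1$ and $\limsup_n P(T_n>x)\le P(\chi^2_1>x)$ for all $x>0$. If A5 also holds, then $T_n\dr\chi_1^2$.
\item[(2)] Under $H_1$ with constant $\delta_n$, $T_n\to\infty$ in probability.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:local}
Assume A1--A4.
\begin{itemize}
\item[(1)] If A5 holds and $\sqrt n\delta_n\to\delta_0\in[0,\infty)$, then $T_n\dr\chi^2_1(\mu_0)$, with noncentrality $\mu_0=\delta_0^2\{E(w_0\ell)\}^2/\varsigma^2$.
\item[(2)] If $\ell$ has order $\nu$ and $\delta_n/\{c_n\rho_n(\nu)\}\to\infty$, then $P(\hat q=1)\to1$ and $T_n\to\infty$ in probability.
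\end{itemize}
\end{theorem}

The limit in (1) is that of the oracle statistic which uses the complete curves and the true $\theta$, $w_0$ and $\varsigma$. The statements about $\hat q$ do not involve the weight $f_0$. Hence, whenever $\delta_n/\rho_n(\nu)\to\infty$, a slow enough $c_n$ makes $\hat q$ a test whose errors vanish under every null model and every alternative of order $\nu$.

\subsection{Number of observations}

The converse holds even if the level is required only for each fixed null model.

\begin{theorem}\label{thm:lower}
Let $\nu\in[1/2,1]$ and let the $e_{ij}$ be standard normal. In the independent design, assume $r\ge1$ or $\sigma=1$. Suppose that $\delta_n>0$ and $\liminf_n\delta_n/\rho_n(\nu)=0$. Let $\Psi_n$ be tests whose power tends to one against every alternative of order $\nu$ that satisfies A1--A4. Then there is a fixed null model, satisfying A1--A4 and having a $C^\infty$ slope and standard normal $\eta$, under which
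\[
\limsup_n E\Psi_n=1 .
\]
With the value of $\rho_n(\nu)$ that belongs to the independent design, this holds for every design with at most $M$ points per curve, even if each point is chosen after seeing the responses and the earlier measurements.
\end{theorem}

Say that \emph{root-$n$ checking at order $\nu$} is possible if, for each sequence $\delta_n$ with $\sqrt n\delta_n\to\infty$, some tests have asymptotic level below one under every null model and power tending to one against every alternative of order $\nu$. All models are understood to satisfy A1--A4.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:lower}, root-$n$ checking at order $\nu$ is possible if and only if $M$ is bounded below by a constant multiple of the entry in Table \ref{tab}.
\end{corollary}

\begin{table}[h]
\centering
\caption{Necessary and sufficient growth of $M$. An entry $1$ means that $M$ may diverge arbitrarily slowly.}\label{tab}
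\begin{tabular}{lccc}
\toprule
Design & All departures & Order $\nu$ & Order $1$\\
\midrule
Common, exact & $n^{1/(2s)}$ & $n^{1/(2s)}$ & $n^{1/(2s)}$\\
Common, noisy & $n$ & $n^{1/(2s)}+n^{(1-\nu)/\nu}$ & $n^{1/(2s)}$\\
Independent, exact & $n^{1/(2r+1)}$ & $n^{(1-\nu)/\{\nu(2r+1)\}}$ & $1$\\
Independent, noisy & $n$ & $n^{(1-\nu)/\nu}$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

So the exponent $1/(2r)$ of \cite{Shi} is the right one on a common grid if only $X\in H^r$ is known. It improves to $1/(2r+2)$ under the Sacks--Ylvisaker conditions of order $r$. With random times it improves to $1/(2r+1)$ without those conditions, and to zero under the linearity condition.

The two terms of $d_n(\nu)$ have different causes. The term $b$ arises because a nonlinear function of the visible part of a curve can be stored between the grid points. The other term arises because a linear functional of very small variance can be correlated with $\ell$. It then imitates $\ell$, and what distinguishes it from $\ell$ is lost in the quadrature error.

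\section{Discussion}\label{sec:disc}

We have determined how discrete sampling limits the local power of checks of the FLM. The results concern the new statistic \eqref{T}, and not the statistic of \cite{Shi}. As in that paper, the limits are taken for fixed laws and fixed directions $\ell$. Two of our assumptions are stronger than those stated there: A1 puts the exponential moment on a stronger norm than the $L^2$ norm, and A3 restricts the conditional variance.

Three questions are left open. First, our tuning uses $r$, $s$ and $\sigma$, and the independent design has a known density. A fully data-driven version would be useful. Second, the lower bound excludes exact measurements at random times when $r=0$, although the upper bound covers that case. Third, we have not studied finite samples, in which the choice of $c_n$ and the scale of the data will matter.

\appendix
\section{Proofs}

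The functions $\psi_0=1$ and $\psi_j(t)=\sqrt2\cos(j\pi t)/\sqrt{1+\pi^2j^2}$, $j\ge1$, form an orthonormal basis of $H^1$.

\subsection{Proof of Lemma \ref{lem:order}}

Let $(\mu_j,h_j)$ be the eigenpairs of $\Sigma$ with $\mu_j>0$. The variables $\mu_j^{-1/2}(S,h_j)$ form an orthonormal basis of $\LL$. In this basis $\Pi f$ has the coefficients
\begin{equation}\label{coef}
\mu_j^{-1/2}\big(E(fS),h_j\big).
\end{equation}
They are square summable, and $E(fS)\perp\ker\Sigma$. So every polynomial is $1/2$-regular.

If a random vector $\xi$ has an exponential moment, polynomials in $\xi$ are dense among its square integrable functions. Indeed, if $g(\xi)$ is orthogonal to them, then $z\mapsto E\{g(\xi)e^{iz^T\xi}\}$ is analytic near the real space and all its derivatives vanish at zero, so $g=0$. Apply this to $(\la X,\psi_j\ra)_{j\le J}$ and let $J\to\infty$. By martingale convergence, polynomials in finitely many of these coordinates are dense among the square integrable functions of $X$. If $\ell\notin\LL$, one of them satisfies
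\[
E\{(f-\Pi f)\ell\}=E\{f(\ell-\Pi\ell)\}\ne0 .
\]

In case (1), let $f$ be a square integrable function of $\xi$, and let $(S,h)$ be its projection onto the span of $1$ and $\xi$. Conditioning on $\xi$ shows that $f-(S,h)\perp\LL$. Hence $\Pi f=(S,h)$ and $E(fS)=\Sigma h$. It follows that polynomials in $\xi$ are $1$-regular and that $\ell-\Pi\ell$ is a nonzero function of $\xi$. Density gives the claim. In case (2), conditional expectations given any finite vector $\xi$ are affine, so the polynomial found in the previous paragraph is $1$-regular. \qed

\subsection{The first stage}

\begin{lemma}\label{lem:proxy}
Let $R=1+\|X\|_{(r)}$. For all $k$ and $M$,
\[
\|\bar Z^{(k)}\|\le CR,\qquad E(\|Z^{(k)}-\bar Z^{(k)}\|^2\mid X)\le CR^2\min\{1,2^{(2r+1)k}\tau^2\}.
\]
For fixed $k$ and large $M$, also $\|\bar Z^{(k)}-S\|_2\le C_kb$.
\end{lemma}

\begin{proof}
We may assume that block $k$ is used. Then $m_k\ge M2^{-k-1}$. Suppose that $t$ and $m$ interpolation nodes lie in an interval $I$ of length $O(h)$, and that the nodes are separated by a fixed multiple of $h$. The Lagrange weights at $t$ are then bounded. By Taylor's formula at $t$, the interpolation error of $g\in H^m$ is at most
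\begin{equation}\label{taylor}
Ch^{m-1/2}\|g^{(m)}\|_{L^2(I)} .
\end{equation}

\emph{Common design.} The block has spacing $h=2^k/(M-1)\le1$, and the nodes used at $t$ lie within $sh$ of $t$. So $\wh X=\sum_jW_jL_j$, where the $L_j$ are nonrandom, uniformly bounded and supported on sets of length $O(h)$. This gives the first bound. The conditional variance is at most $C\sigma m_kh^2\le C\sigma h$, which gives the second.

Let $\mathcal I$ be the interpolation operator. For a random variable $\xi$ with $E\xi^2\le1$, the function $g_\xi(t)=E\{\xi X(t)\}$ is continuous. By A4 it has a weak derivative of order $s$ with $\|g_\xi^{(s)}\|_{L^2}\le C$. Integrating the square of \eqref{taylor} gives $\|g_\xi-\mathcal Ig_\xi\|_{L^2}\le Ch^s$. Hence
\[
\|\la X-\mathcal IX,\psi_j\ra\|_2=\sup_\xi\la g_\xi-\mathcal Ig_\xi,\psi_j\ra\le Ch^s\|\psi_j\|_{L^2}.
\]
Squaring and summing over $j$ proves the third bound.

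\emph{Independent design.} Given $X$ and the pilot data, $Z^{(k)}$ has mean $S$ and variance at most $C(\sigma+\|X-\wh X\|_{L^2}^2)/m_k$. So it suffices to show
\begin{equation}\label{pilot}
E(\|X-\wh X\|_{L^2}^2\mid X)\le C(\sigma+R^2m_k^{-2r}).
\end{equation}
This is trivial for $r=0$. Let $r\ge1$. If the interval used at $t$ has length $h$, then its half containing $t$ is not full. This has probability at most $2re^{-m'h/(4r)}$. If no interval is available, then $[0,1]$ is not full. The measurement errors contribute at most $C\sigma$. By \eqref{taylor}, the left side of \eqref{pilot} is therefore at most
\[
C\sigma+CR^2e^{-m'/(2r)}+CR^2\sum_{h=1,1/2,1/4,\dots}h^{2r}e^{-m'h/(4r)},
\]
and \eqref{pilot} follows.
\end{proof}

We record three consequences. Write $U=Z-\bar Z$, $B=\bar Z-S$ and $\bar\Sigma=\Pn\bar Z\otimes\bar Z$. Then $\|B\|_n=O_p(b)$ and $b^2\le\lambda/c_n$.

First, the $Z^{(k)}$ are independent given $X$. Telescoping the tensor product shows that the $p$th component of $\Phi-\bar\Phi$ has conditional root mean square at most $\tau(CR)^p/p!^2$. Since $\sum_px^p/p!^2\le e^{2\sqrt x}$, there is a fixed function $Q$ of $X$, with all moments finite, such that $\|\phi\|\le Q$ and
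\begin{equation}\label{env}
\|\bar G\|\le Q,\qquad E(\|G-\bar G\|^2\mid X)\le\tau^2Q^2\qquad\text{for }G=\Phi,\ Z^{(1)},\ Z^{(2)},\ Z .
\end{equation}

Second, for fixed $p$ and large $M$, telescoping and $\|\bar Z^{(k)}-S\|\le CR$ give
\begin{equation}\label{featbias}
E\|\bar\Phi_p-\phi_p\|^2\le C_p\sum_{k=3}^{p+2}E\{R^{2p-1}\|\bar Z^{(k)}-S\|\}\le C_pb .
\end{equation}
The components are dominated by $(CR)^p/p!^2$, so $\|\bar\Phi-\phi\|_2\to0$.

Third, put $D_1=\wh\Sigma-\bar\Sigma$ and $D_2=\Pn\Phi\otimes Z-\Pn\bar\Phi\otimes\bar Z$. Then
\begin{equation}\label{pert}
\|D_1\|+\|D_2\|=O_p(\tau n^{-1/2}+b^2)=O_p(\lambda).
\end{equation}
For $D_2$ this is a variance calculation using \eqref{env}. For $D_1$, the symmetrized operator that defines $\wh\Sigma$ has conditional mean $\bar\Sigma-\Pn(\bar Z^{(1)}-\bar Z^{(2)})^{\otimes2}/4$ and fluctuation $O_p(\tau n^{-1/2})$. Taking the positive part is the metric projection onto the cone of nonnegative operators, so it does not increase the distance to $\bar\Sigma$.

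\subsection{Proof of Theorem \ref{thm:ridge}}

\emph{Step 1.} We show that
\begin{equation}\label{theta}
\|(\Pn w\otimes S)(\bar\Sigma+\lambda)^{-1/2}\|=O_p(\lambda^{1/2}+n^{-2/3}\lambda^{-1/2}).
\end{equation}
A2 extends to $\LL$ by Fatou's lemma. By Minkowski's inequality it gives $E\|g\|^4\le C(E\|g\|^2)^2$ for Hilbert-valued $g$ with coordinates in $\LL$. In particular $E\|w\|^4<\infty$.

Let $\mu=n^{-1/2}$. The eigenvalues of $\Sigma$ after the first $J+2$ sum to at most $\sum_{j>J}E\la X,\psi_j\ra^2\le CJ^{-2}$. Taking $J\asymp\mu^{-1/3}$ gives $\operatorname{tr}\{\Sigma(\Sigma+\mu)^{-1}\}\le Cn^{1/6}$. Since $E(w\otimes S)=0$, the Cauchy--Schwarz inequality and A2 yield
\[
E\|(\Pn w\otimes S)(\Sigma+\mu)^{-1/2}\|^2=n^{-1}E\{\|w\|^2\|(\Sigma+\mu)^{-1/2}S\|^2\}\le Cn^{-5/6}.
\]
Let $\Sigma_n=\Pn S\otimes S$. We have $\|\Sigma_n-\Sigma\|=O_p(\mu)$ and $\Sigma_n\le2\bar\Sigma+2\|B\|_n^2$. So, in the operator order,
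\[
\Sigma+\mu\le O_p(1)(\Sigma_n+\mu)\le O_p(1)(1+\mu/\lambda)(\bar\Sigma+\lambda).
\]
The square of the left side of \eqref{theta} is thus $O_p(n^{-5/6}+n^{-4/3}/\lambda)$. As $n^{-5/6}\le2n^{-2/3}\le\lambda+n^{-4/3}/\lambda$, this proves \eqref{theta}.

\emph{Step 2.} For an operator $\Gamma$ put
\[
N(\Gamma)^2=\|\Gamma(\bar\Sigma+\lambda)^{1/2}\|^2=\|\Gamma\bar Z\|_n^2+\lambda\|\Gamma\|^2 .
\]
We claim that, for any sequence of nonrandom Hilbert--Schmidt operators $\Gamma_0$,
\begin{equation}\label{oracle}
N(\wh\Gamma-\Gamma_0)\le O_p(1)\Big\{\|\bar\Phi-\phi\|_n+\|\Pi\phi-\Gamma_0S\|_n+\sqrt\lambda(1+\|\Gamma_0\|)+\frac{b+n^{-2/3}}{\sqrt\lambda}\Big\}.
\end{equation}
Let $\Gamma_1=(\Pn\bar\Phi\otimes\bar Z)(\bar\Sigma+\lambda)^{-1}$ and
\[
d=\bar\Phi-w-\Gamma_0\bar Z=(\bar\Phi-\phi)+(\Pi\phi-\Gamma_0S)-\Gamma_0B .
\]
Then
\[
(\Gamma_1-\Gamma_0)(\bar\Sigma+\lambda)=\Pn d\otimes\bar Z+\Pn w\otimes S+\Pn w\otimes B-\lambda\Gamma_0 .
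\]
Multiply on the right by $(\bar\Sigma+\lambda)^{-1/2}$. The first term has norm at most $\|d\|_n$, by the Cauchy--Schwarz inequality in each coordinate. The second is bounded by \eqref{theta}. The last two have norms at most $\|w\|_n\|B\|_n/\sqrt\lambda$ and $\sqrt\lambda\|\Gamma_0\|$. This proves \eqref{oracle} with $\Gamma_1$ in place of $\wh\Gamma$.

The definitions give the identities
\[
\wh\Gamma-\Gamma_1=(D_2-\Gamma_1D_1)(\wh\Sigma+\lambda)^{-1}=(D_2-\wh\Gamma D_1)(\bar\Sigma+\lambda)^{-1}.
\]
By \eqref{pert}, the first shows that $\|\wh\Gamma\|\le O_p(1)(1+\|\Gamma_1\|)$. The second then shows that
\[
N(\wh\Gamma-\Gamma_1)\le O_p(1)\sqrt\lambda(1+\|\Gamma_1\|)\le O_p(1)\{\sqrt\lambda(1+\|\Gamma_0\|)+N(\Gamma_1-\Gamma_0)\}.
\]
This proves \eqref{oracle}.

\emph{Step 3.} Since $\lambda\to0$, we can choose $\Gamma_0$ of finite rank with $\|\Pi\phi-\Gamma_0S\|_2\to0$ and $\sqrt\lambda\|\Gamma_0\|\to0$. Also $(b+n^{-2/3})/\sqrt\lambda\le c_n^{-1/2}+n^{-1/12}$. So $N(\wh\Gamma-\Gamma_0)$ and $\|d\|_n$ are $o_p(1)$. Part (1) follows because $\tilde w-w=d-(\wh\Gamma-\Gamma_0)\bar Z$.

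For part (2), write $E(f_uS)=\Sigma^\nu h$ and take $\gamma_0=(\Sigma+\lambda)^{-1}\Sigma^\nu h$. We use \eqref{coef} and the inequality $\lambda x^a/(x+\lambda)\le\lambda^a$ for $x\ge0$ and $0\le a\le1$. They give
\[
\lambda\|\gamma_0\|\le\lambda^\nu\|h\|,\qquad\|\Pi f_u-(S,\gamma_0)\|_2\le\lambda^{\nu-1/2}\|h\| .
\]
Steps 1 and 2 apply without change to the scalar $(\Phi,u)$, for which $\wh\Gamma$ becomes $\wh\Gamma^*u$. Together with \eqref{featbias} they yield
\[
\lambda\|\wh\Gamma^*u\|\le\lambda\|\gamma_0\|+\sqrt\lambda\,N(\wh\Gamma^*u-\gamma_0)=O_p(\sqrt{\lambda b}+\lambda^\nu+b+n^{-2/3}).
\]
Finally, $\sqrt{\lambda b}\le\lambda+b$, and $\lambda\le\lambda^\nu\le(\tau/\sqrt n)^\nu+\sqrt{c_n}\,b+n^{-7/12}$ for large $n$. \qed

\subsection{Proof of Theorem \ref{thm:exp}}

By \eqref{ridge},
\begin{equation}\label{split}
\wh H=\Pn Y(\Phi-\wh\Gamma Z)=\Pn Y\tilde w+\Pn Y(\Phi-\bar\Phi)-\wh\Gamma\,\Pn YU .
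\end{equation}
Write $Y=Y_0+\delta_n\ell$, where $Y_0=(S,\theta)+\eta$.

Consider the last two terms. The variables $\Phi-\bar\Phi$ and $U$ are centered given $(X,\eta)$, and $E(Y_0^2Q^2)<\infty$. By \eqref{env}, $\Pn Y_0(\Phi-\bar\Phi)$ and $\Pn Y_0U$ are $O_p(\tau/\sqrt n)=O_p(\lambda)$. Their contribution in direction $u$ is at most $O_p(\lambda)(\|u\|+\|\wh\Gamma^*u\|)$, uniformly in $u$, and we assign it to $R_2$. Conditioning on the curves shows that the contribution of $\delta_n\ell$ has norm
\[
O_p\big(\delta_n\tau n^{-1/2}\max_{i\le n}Q_i\big)(1+\|\wh\Gamma\|)=o_p(\delta_n).
\]
Here we used Theorem \ref{thm:ridge}(1), the bound $\tau n^{-1/2}\lambda^{-1/2}\le\tau^{1/2}n^{-1/4}$, and $\max_iQ_i=o_p(n^{1/4})$.

Now consider the first term of \eqref{split}. Given all curves and measurements, $\Pn\eta(\tilde w-w)$ has mean square at most $C\|\tilde w-w\|_n^2/n$. Hence
\[
\Pn\eta\tilde w=\Pn\eta w+o_p(n^{-1/2}).
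\]
The Cauchy--Schwarz inequality and the law of large numbers give $\Pn\ell\tilde w=E(w\ell)+o_p(1)$. For the linear part, $\Pn\tilde w\otimes\bar Z=\wh\Gamma(\lambda+D_1)-D_2$. Therefore
\[
\Pn(S,\theta)(\tilde w,u)=\big((\lambda+D_1)\theta,\wh\Gamma^*u\big)-(D_2\theta,u)-\Pn(B,\theta)(\tilde w,u).
\]
By \eqref{pert}, $\|B\|_n=O_p(b)$ and $\|\tilde w\|_n=O_p(1)$, this is $O_p(1)\Delta(u)$ uniformly in $u$. \qed

\subsection{Proof of Theorems \ref{thm:null} and \ref{thm:local}}

Suppose first that $\delta_n=O(n^{-1/2})$. Since $\|\Pn w\eta\|=O_p(n^{-1/2})$, Theorem \ref{thm:exp} gives $V_1=O_p(1)$. So $P(\hat q=0)\to1$.

Next we show that $\hat\varsigma\to\varsigma$ in probability. If $G=(Z,h)+\xi+d$, the ridge normal equations give, as in Step 2 above,
\[
\|\check G-\xi\|_n\le2\|d\|_n+\sqrt\kappa\|h\|+\|\Pn\xi Z\|/\sqrt\kappa .
\]
We have $\|Z-S\|_n=O_p(\kappa)$. Hence $\|\Pn\xi Z\|=O_p(\kappa)$ for $\xi=\eta$ and for $\xi=w_0$. Taking $h=\theta$ gives $\|\check Y-\eta\|_n=O_p(\sqrt\kappa)$. Since $\|F-f_0\|_2\to0$, taking a fixed $h$ with $\|\Pi f_0-(S,h)\|_2$ arbitrarily small gives $\|\check F-w_0\|_n=o_p(1)$. With $[x]=\min(|x|,\sqrt{c_n})$,
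\[
\big|\hat\varsigma-\|[w_0]\eta\|_n\big|\le\sqrt{c_n}\|\check Y-\eta\|_n+\|(\check F-w_0)\eta\|_n=o_p(1).
\]
The first term vanishes because $c_n\kappa\to0$. The second vanishes by A3, after conditioning on all curves and measurements. Finally, $\|[w_0]\eta\|_n\to\varsigma$ by dominated convergence and the law of large numbers.

Let $G_n=\sqrt n\,\Pn w_0\eta$, so that $G_n\dr N(0,\varsigma^2)$. Theorem \ref{thm:exp} gives
\[
V_0=\frac{G_n+\sqrt n\delta_nE(w_0\ell)+o_p(1)+O_p(1)\sqrt n\Delta(u_0)}{\hat\varsigma+c_n\sqrt n\Delta(u_0)} .
\]
Under $H_0$ it follows that $|V_0|\le|G_n|/\varsigma+o_p(1)$, which gives the bound on the level. Under A5, Theorem \ref{thm:ridge}(2) gives $c_n\sqrt n\Delta(u_0)=o_p(1)$. Both chi-squared limits follow.

Now let $\ell$ have order $\nu$, and let $f_u$ be a $\nu$-regular polynomial with $m=E\{(w,u)\ell\}\ne0$. Theorems \ref{thm:ridge} and \ref{thm:exp} give
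\[
\sqrt{V_1}\ge\frac{\delta_n\{|m|-o_p(1)\}}{\|u\|/\sqrt n+\Delta(u)}-O_p(1),\qquad
\|u\|/\sqrt n+\Delta(u)=O_p\{\sqrt{c_n}\rho_n(\nu)\}.
\]
If $\delta_n/\{c_n\rho_n(\nu)\}\to\infty$, then $V_1/c_n\to\infty$ in probability. This proves Theorem \ref{thm:local}(2). Theorem \ref{thm:null}(2) is the case $\nu=1/2$, by Lemma \ref{lem:order} and $c_n\rho_n(1/2)\to0$. \qed

\subsection{Proof of Theorem \ref{thm:lower} and Corollary \ref{cor}}

Pass to a subsequence on which $\delta_n/\rho_n(\nu)\to0$ and the same one of the three terms of $\rho_n(\nu)$ is largest. All sample sizes below are taken from this subsequence.

Let $\alpha=0$, and let $\eta$ be standard normal and independent of everything else. We use the following consequence of Pinsker's inequality.
\begin{itemize}
\item[(P)] Changing the regression function by $\varepsilon$ in $\|\cdot\|_2$, without changing the curves, changes the law of the data by at most $\sqrt n\,\varepsilon$ in total variation.
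\end{itemize}
Put $m=s$ in the common design and $m=\max(r,1)$ otherwise. Let $\varphi_1,\varphi_2,\dots$ be smooth, orthonormal in $L^2[0,1]$ and supported in $(1/2,1)$. Let $\xi_1,\xi_2,\dots$ be independent uniform signs. A \emph{bump} on an interval is a shifted and rescaled copy of a fixed nonnegative, nonzero smooth function with compact support in $(0,1)$.

Each curve constructed below is the sum of a bounded element and a Gaussian element of $H^m$. So A1 holds by Fernique's theorem, and A4 holds too. Each $(S,h)$ is a constant plus a sum of independent centered variables, each of which is Gaussian or a function of two signs. These have kurtosis at most $4$, so A2 holds.

\medskip
\emph{Case 1: $n^{-1/2}$ is largest.} Take $X=\xi_1\varphi_1+\xi_2\varphi_2$, $\beta=0$ and $\ell=\xi_1\xi_2$. This $\ell$ is a polynomial with $E(\ell S)=0$, so it has order $1$. Since $\sqrt n\delta_n\to0$, (P) gives the result.

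\medskip
\emph{Case 2: $b$ is largest.} The design is common and $\delta_nM^s\to0$. Take $\beta\equiv1$ and
\[
X^{[0]}=\sum_j\frac{2^{-j}\xi_j\varphi_j}{\|\varphi_j\|_{H^s}},\qquad
\ell_j=\xi_{2j-1}\xi_{2j},\qquad X^{[j]}=X^{[j-1]}+\ell_jg_j .
\]
The nonrandom functions $g_j$, supported in $(0,1/2)$, are chosen inductively. Put $n_0=1$.

Under the law of $X^{[j-1]}$, $\ell_j$ is a polynomial with $E(\ell_jS)=0$, so it has order $1$. Choose $n_j>n_{j-1}$ so large that the power of $\Psi_{n_j}$ against this alternative is at least $1-1/j$, and
\[
M_{n_j}\ge\sum_{1\le i<j}M_{n_i},\qquad \delta_{n_j}(M_{n_j}^s+\sqrt{n_{j-1}})\le2^{-j}.
\]
Cut $(0,1/2)$ into $3M_{n_j}$ equal cells. At least $M_{n_j}$ of them have no point of the first $j$ grids in their interior. Let $g_j$ consist of equal bumps on $M_{n_j}$ such cells, with $\int g_j=\delta_{n_j}$. Then $\|g_j\|_{H^s}\le C\delta_{n_j}M_{n_j}^s\le C2^{-j}$.

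Consider the null model with curve $X=\lim_jX^{[j]}$. On the grid used at sample size $n_j$, $X$ equals $X^{[j-1]}$. The response is
\[
Y=\int X^{[j-1]}+\delta_{n_j}\ell_j+\sum_{i>j}\delta_{n_i}\ell_i+\eta .
\]
The last sum is bounded by $2^{-j}/\sqrt{n_j}$. By (P), the data are within $2^{-j}$ in total variation of the data under the $j$th alternative. Hence $E\Psi_{n_j}\to1$.

\medskip
\emph{Case 3: $(\tau/\sqrt n)^\nu$ is largest.} Then $\tau\ge n^{-1/2}$ and $\delta_n^{1/\nu}=o(\tau/\sqrt n)$. Hence
\begin{equation}\label{small}
n\delta_n^{2/\nu}/\tau^2\to0,\qquad\delta_n^{1/(2\nu)}=o(\tau).
\end{equation}

\emph{The curves.} Let $I_k=[2\cdot4^{-k-1},3\cdot4^{-k-1}]$ for $k\ge1$. Let $v_k$ be smooth, equal to $1$ on $I_k$, and equal to $0$ on the other $I_j$ and on $[1/2,1]$. For sample sizes $n_1<n_2<\cdots$ to be chosen, put
\[
A_k=2^k(1+\|v_k\|_{H^k}),\qquad a_k=(A_k^2\delta_{n_k})^{1/(2\nu)},\qquad\pi_k=a_k^{2\nu-1}/A_k .
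\]
Then $a_k\pi_k/A_k=\delta_{n_k}$. With $\ell=\xi_1\xi_2$, define
\[
X=\xi_1\varphi_1+\xi_2\varphi_2+\sum_k\{(\pi_k\ell+\zeta_k)g_k+N_k\}.
\]
The $\zeta_k$ are standard normal, the $N_k$ are centered Gaussian curves, and all of these and the signs are independent. Both $g_k$ and $N_k$ are supported in $I_k$, with $\int g_k=a_k$ and $\int N_k=0$. Thus
\begin{equation}\label{score}
\la X,v_k\ra=a_k(\pi_k\ell+\zeta_k).
\end{equation}
Below, $M$ and $\tau$ are evaluated at $n_k$, and $C_k$ depends on $k$ but not on $n_k$. Call $\xi_1,\xi_2$ and $(\zeta_j,N_j)_{j\ne k}$ the side variables. We now define $g_k$ and $N_k$. We also define a Gaussian vector $O\in\mathbb R^M$ such that any $M$ measurements of $X$ can be generated from $O$, the side variables and independent randomization.

If $\sigma=1$, let $g_k$ be one bump on $I_k$ and let $N_k=0$. Put $O_l=\|g_k\|_\infty\zeta_k+e_l'$ with independent standard normal $e_l'$. If the $l$th measurement is taken at $t$, generate it as
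\[
X(t)-\zeta_kg_k(t)+xO_l+\sqrt{1-x^2}\,e_l'',\qquad x=g_k(t)/\|g_k\|_\infty,
\]
with a new standard normal $e_l''$. The difference $X(t)-\zeta_kg_k(t)$ involves only side variables. The Fisher information of $O$ about $\zeta_k$ is $M\|g_k\|^2_\infty\le C_ka_k^2/\tau^2$.

If $\sigma=0$, then $r\ge1$ and $\tau^2=M^{-2r-1}$. Cut $I_k$ into $2M$ equal cells, carrying bumps $\omega_1,\dots,\omega_{2M}$ of integral $1/(2M)$. Then $\|\omega_l\|_{H^r}^2\le C_kM^{2r-1}$. Let $G_1,\dots,G_{2M}$ be independent standard normal variables with average $G_\bullet$, and put
\[
g_k=a_k\sum_l\omega_l,\qquad N_k=\varepsilon_kM^{-r}\sum_l(G_l-G_\bullet)\omega_l .
\]
Choose $\varepsilon_k>0$, depending only on $k$, so that $E\|N_k\|_{H^r}^2\le4^{-k}$. The $2M$ coefficients
\[
O_l=a_k\zeta_k+\varepsilon_kM^{-r}(G_l-G_\bullet)
\]
are exchangeable given $\zeta_k$, $\eta$ and the side variables. The responses considered below are functions of these conditioning variables. So we may generate the measurements by assigning $O_l$ to the $l$th distinct cell visited, and only $O=(O_1,\dots,O_M)$ is needed. The covariance matrix of $(G_l-G_\bullet)_{l\le M}$ is $I-\mathbf 1\mathbf 1^T/(2M)\ge I/2$. The Fisher information of $O$ about $\zeta_k$ is therefore at most $2a_k^2M^{2r+1}/\varepsilon_k^2$.

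In a Gaussian location model with a standard normal prior, information $J$ gives a posterior mean of variance $J/(1+J)$. So in both cases
\begin{equation}\label{info}
\iota_k:=\operatorname{Var}\{E(\zeta_k\mid O)\}\le C_ka_k^2/\tau^2 .
\end{equation}
We also have $\|g_k\|_{H^m}\le C_ka_k$ if $\sigma=1$, and $\|g_k\|_{H^m}\le C_ka_kM^r$ if $\sigma=0$. By \eqref{small} and \eqref{info}, we can choose $n_k$ so large that
\begin{equation}\label{choice}
a_k\le1,\qquad\|g_k\|_{H^m}\le2^{-k},\qquad n_k(a_k^2\iota_k+a_k^4)\le k^{-2}.
\end{equation}
This fixes the law of $X$. Note that $\pi_k\le2^{-k}$.

\emph{The order of $\ell$.} The variable $\ell=\la X,\varphi_1\ra\la X,\varphi_2\ra$ is a polynomial. The variable $\ell-\sum_k\pi_k\zeta_k$ is orthogonal to $\LL$ and has inner product $1$ with $\ell$. So $\ell\notin\LL$ and $E(\ell S)=\sum_k\pi_kE(\zeta_kS)$. Identifying $v_k$ with $0\oplus v_k$, we get from \eqref{score}
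\[
\Big(1+\sum_k\pi_k^2\Big)E(\ell S)=\sum_k\frac{\pi_k}{a_k}\Sigma v_k=\Sigma^\nu\sum_k\frac{\pi_k}{a_k}\Sigma^{1-\nu}v_k .
\]
The last series converges. Indeed, H\"older's inequality gives
\[
\|\Sigma^{1-\nu}v_k\|\le\|\Sigma^{1/2}v_k\|^{2-2\nu}\|v_k\|^{2\nu-1}\le2a_k^{2-2\nu}(1+\|v_k\|),
\]
so its $k$th term has norm at most $2^{1-k}$. Thus $\ell$ is $\nu$-regular. Taking $f=\ell$ shows that it has order $\nu$.

\emph{A nearby null model.} Let $\beta'$ be a linear combination of $v_1,\dots,v_{k-1}$. At sample size $n_k$, compare the alternative with slope $\beta'$ and direction $\ell$ to the null model with slope $\beta'+v_k/A_k$. Subtract $\la X,\beta'\ra+\delta_{n_k}\ell$, a function of the side variables, from the response. By \eqref{score}, what remains is $\eta$ under the alternative and $\eta+\varepsilon\zeta_k$ under the null, where $\varepsilon=a_k/A_k\le a_k$.

The side variables and $O$ have the same law in both models. Given them, the two remainders have the laws $N(0,1)$ and $N\{\varepsilon E(\zeta_k\mid O),1+y\}$, where $y=\varepsilon^2(1-\iota_k)$. The Kullback--Leibler divergence per subject is
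\[
\tfrac12\{\varepsilon^2\iota_k+y-\log(1+y)\}\le a_k^2\iota_k+a_k^4 .
\]
The data are generated from these variables by the same rule in both models. By \eqref{choice} and Pinsker's inequality, their laws are within $1/k$ in total variation.

\emph{One fixed null model.} Put $\beta_0=0$ and $k_0=1$. Given $\beta_{j-1}$, choose $k_j>k_{j-1}$ so large that
\[
2^{1-k_j}\sqrt{n_{k_{j-1}}}\le2^{-j}
\]
and that the power at sample size $n_{k_j}$ against the alternative $(\beta_{j-1},\ell)$ is at least $1-1/j$. Set $\beta_j=\beta_{j-1}+v_{k_j}/A_{k_j}$. By the choice of $A_k$, the limit $\beta$ lies in every Sobolev space.

By \eqref{score}, $\|\la X,v_k\ra\|_2/A_k\le2^{1-k}$. Hence $\|\la X,\beta-\beta_j\ra\|_2\le2^{-j}/\sqrt{n_{k_j}}$. Under the null model with slope $\beta$, (P) and the comparison above give
\[
E\Psi_{n_{k_j}}\ge1-1/j-1/k_j-2^{-j}\longrightarrow1 .
\]

Cases 1 and 3 use nothing about the design except that each curve is measured at most $M$ times. This proves the last assertion of the theorem.

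For the corollary, suppose first that $\rho_n(\nu)=O(n^{-1/2})$. Then $\hat q$, with a slow enough $c_n$, is the required test. Otherwise there is a sequence $\delta_n\le1$ with $\sqrt n\delta_n\to\infty$ and $\liminf_n\delta_n/\rho_n(\nu)=0$, and Theorem \ref{thm:lower} applies. Finally, $\rho_n(\nu)=O(n^{-1/2})$ means $b=O(n^{-1/2})$ and $\tau^2=O(n^{-(1-\nu)/\nu})$, which is Table \ref{tab}. \qed

\begin{thebibliography}{99}

\bibitem{GGF} E. Garc\'ia-Portugu\'es, W. Gonz\'alez-Manteiga and M. Febrero-Bande. A goodness-of-fit test for the functional linear model with scalar response. \emph{J. Comput. Graph. Statist.}, 23:761--778, 2014.

\bibitem{CGFG} J. A. Cuesta-Albertos, E. Garc\'ia-Portugu\'es, M. Febrero-Bande and W. Gonz\'alez-Manteiga. Goodness-of-fit tests for the functional linear model based on randomly projected empirical processes. \emph{Ann. Statist.}, 47:439--467, 2019.

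\bibitem{HR} L. Horv\'ath and R. Reeder. A test of significance in functional quadratic regression. \emph{Bernoulli}, 19:2120--2151, 2013.

\bibitem{LYZ} G. Li, M. You, L. Zhou, H. Liang and H. Lin. A projection-based diagnostic test for generalized functional regression models. \emph{Statist. Sinica}, 34:1973--1995, 2024.

\bibitem{Esc} J. C. Escanciano. Locally robust kernel specification tests for conditional moment restrictions. arXiv:2607.24382, 2026.

\bibitem{Tek} M. Y. Tekbudak, M. Alfaro C\'ordoba, A. Maity and A.-M. Staicu. A comparison of testing methods in scalar-on-function regression. arXiv:1710.05729, 2017.

\bibitem{CY} T. T. Cai and M. Yuan. Optimal estimation of the mean function based on discretely sampled functional data: phase transition. \emph{Ann. Statist.}, 39:2330--2355, 2011.

\bibitem{YY} S. Yan and F. Yao. Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468, 2026.

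\bibitem{Shi} E. Shi, Y. Liu, K. Sun, L. Li and L. Kong. An adaptive model checking test for functional linear model. arXiv:2204.01831, 2022.

\bibitem{LZZ} L. Li, X. Zhu and L. Zhu. Adaptive-to-model hybrid of tests for regressions. \emph{J. Amer. Statist. Assoc.}, 118:514--523, 2023.

\bibitem{FLY} J. Fan, Y. Liao and J. Yao. Power enhancement in high-dimensional cross-sectional tests. \emph{Econometrica}, 83:1497--1541, 2015.

\bibitem{RWW} K. Ritter, G. W. Wasilkowski and H. Wo\'zniakowski. Multivariate integration and approximation for random fields satisfying Sacks--Ylvisaker conditions. \emph{Ann. Appl. Probab.}, 5:518--540, 1995.

\bibitem{OGC} C. J. Oates, M. Girolami and N. Chopin. Control functionals for Monte Carlo integration. \emph{J. R. Stat. Soc. Ser. B}, 79:695--718, 2017.

\bibitem{HW} D. A. Hirshberg and S. Wager. Augmented minimax linear estimation. \emph{Ann. Statist.}, 49:3206--3227, 2021.

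\bibitem{Bie} H. J. Bierens. Consistent model specification tests. \emph{J. Econometrics}, 20:105--134, 1982.

\bibitem{BKM} A. Bennett, N. Kallus, X. Mao, W. Newey, V. Syrgkanis and M. Uehara. Source condition double robust inference on functionals of inverse problems. arXiv:2307.13793, 2023.

\end{thebibliography}

\end{document}
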